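# Gradient Matching Learns Sub-Class Structure through Hinge Activity Switching

Claude

*Autonomous unpublished manuscript*

## Abstract

The existing theory of hinge-loss dataset condensation treats one synthetic sample per class and certifies the steps on which every hinge is active. These steps compute a class mean. We show that hinge switching lets gradient matching learn much more.

We analyze one-step matching against a randomly initialized linear SVM. A fixed number $m\ge2$ of synthetic samples per class are kept on the unit sphere, and a small noise is injected. Suppose each class is a mixture of a fixed number $k\le m$ of standard Gaussians in $\mathbb R^d$, with bounded, affinely independent centers, and that $n$ samples per class are observed. From any initialization and after polynomially many steps, the affine hull of the rescaled output passes, with high probability, within $O(\sqrt{d/n}+\sqrt{\log n/d})$ of every center, provided this quantity is small.

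If $m=k$ and each class has equal weights and equidistant centers, the output recovers the centers themselves at this rate, and a prototype classifier approaches the Bayes risk. This covers XOR and three-bit parity mixtures at constant signal strength with $n$ of order $d$, although the population linear SVM is zero on both tasks. In contrast, any $o(d/\log n)$ selected real samples leave every rotation-invariant learner at chance level.

The proof rests on a deterministic theorem with explicit errors. The synthetic samples approximate a regular simplex whose span is determined by second moments and whose orientation is governed by third moments.

## 1 Introduction

Dataset condensation replaces a training set by a few synthetic samples (Wang et al., 2018). Gradient matching (Zhao et al., 2021) builds them by asking a proxy model to have similar gradients on real and synthetic data. The samples are then handed to a learner that may be quite different from the proxy.

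Anonymous (n.d.) analyzed this procedure for a hinge-loss SVM with one synthetic sample per class. That paper shows that, while all hinges are active, the sample contracts toward the class mean. Steps with inactive hinges enter its bounds as a loss. It assumes one cluster per class and signal norm of order at least $\sqrt d$, a regime in which one real sample per class can already classify well. It identifies activity switching as an obstacle to going further.

Class averaging cannot explain why several samples per class help, or how condensation could work when the class means coincide. This paper asks: *what do several synthetic samples learn from a switching hinge, and can they solve a task that the proxy cannot?*

We draw the proxy at a scale where margins are of order one and never train it. A real sample then pulls on a synthetic sample only when both hinges are active, which is more likely when the two are aligned. In high dimension, this dependence makes the dynamics respond to the second and third moments of the class on separate scales.

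We keep the classwise update of Anonymous (n.d.), with inner-loop length one. We add three ingredients: classwise standardization, which is undone at the end with a fitted radius; projection of the synthetic samples onto the sphere; and a small injected noise. The numbers of classes, clusters and synthetic samples are fixed as $d$ grows.

The contributions are as follows.

1. **Structure of the condensed set.** For arbitrary standardized data and any initialization, the algorithm reaches an approximate second-order stationary point in polynomially many steps. We describe the shape, span and orientation of every such point, with errors given by empirical moments (Lemma 3.2 and Theorem 3.4).
2. **Nonlinear classification from a linear proxy.** For spherical Gaussian mixtures of constant signal strength, the output recovers the affine hull of each class's centers. For nearly equidistant, nearly balanced clusters and one synthetic sample per cluster, it recovers the centers and nearly attains the Bayes risk. The recovery rate is optimal when $n\log n\le d^2$ and the clusters are exactly regular (Theorem 3.1).
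3. **Separation from data selection.** In the same model, rotation-invariant learners need $\Omega(d/\log n)$ selected real samples to beat chance. Nearest-neighbor classification fails on every subset of the data when $\log n=o(\sqrt d)$ (Proposition 3.7).

Table 1 places these results among the closest analyses. The data models differ, so the requirements are not directly comparable.

Table 1: Results on what condensed samples encode.

| Work | Setting | Optimization | What is encoded | Requirement |
|---|---|---|---|---|
| Anonymous (n.d.) | One cluster per class | Dynamics, active windows | Class mean | Signal $\gtrsim\sqrt d$ |
| Kinoshita et al. (2026) | Multi-index regression | One synthetic update per phase | Index subspace | $n\gtrsim d^4$ |
| Li et al. (2026) | Quadratic-kernel matching | Global optimum | Principal components | Exact minimization |
| **This paper** | Several clusters per class | Dynamics from any start | Hull of the centers; the centers if regular | Constant signal, $n\gtrsim d$ |

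### 1.1 Related Works

#### 1.1.1 Dataset Condensation and Distillation

Izzo & Zou (2023), Maalouf et al. (2023) and Chen et al. (2024) bound the size of distilled sets for linear and kernel models. Kinoshita et al. (2026) prove that distillation through a two-layer network encodes a hidden subspace. Li et al. (2026) show that optimal matching with a quadratic kernel is principal component analysis.

Our update descends a maximum mean discrepancy (MMD). Benign MMD landscapes are known for several structured Gaussian models (Alon et al., 2021) and for weighted particles on the line (Logarajah et al., 2026). Our setting has a few particles, a high-dimensional empirical target, and a discrepancy that stays bounded away from zero.

#### 1.1.2 High-Dimensional Mixtures and Nonconvex Landscapes

Purpose-built spectral and moment methods already learn Gaussian mixtures (Hsu & Kakade, 2013; Doss et al., 2020). Our claim is that gradient matching performs this computation itself. The XOR mixture is a standard test of feature learning (Refinetti et al., 2021).

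Several proof ideas have precedents.

- Matching moments in successive orders appears in low-signal likelihood theory (Katsevich & Bandeira, 2023; Fan et al., 2023).
- Testing curvature in an unused dimension is standard in low-rank optimization (Journée et al., 2010).
- Escape from saddles by noisy gradients follows the principle of Ge et al. (2015).
- Lemma 3.5 uses a rank-two rotation at a largest entry, an idea that Jin (2026) applied to the fourth-power objective on the orthogonal group. We need a signed cubic on a subgroup, and prove the required estimates here.

## 2 Preliminaries

Matrix norms are operator norms, and $P^\perp=I-P$ for a projector $P$. A *regular simplex* is a matrix $U=(u_1,\dots,u_m)$ of unit vectors with pairwise inner products $-1/(m-1)$. If $P$ projects onto its span, then

$$U\mathbf 1=0,\qquad UU^\top=\tfrac m{m-1}P .$$

### 2.1 Data generation model

There are $K$ equally likely classes. A sample of class $y$ is

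$$x=\mu_{y,J}+\xi,\qquad \mathbb P(J=j)=\pi_{y,j}\quad(j\in[k]),\qquad \xi\sim\mathcal N(0,I_d),$$

with $J$ and $\xi$ independent. We observe $n$ independent samples per class. The sub-class $J$ is not observed.

Classes are condensed separately, so we often drop $y$. Put $\bar\mu=\sum_j\pi_j\mu_j$ and $\Sigma_0=\sum_j\pi_j(\mu_j-\bar\mu)(\mu_j-\bar\mu)^\top$, and let $P_0$ project onto the range of $\Sigma_0$.

Write $\hat{\mathbb E}$ for the average over the class sample, and set

$$\bar x=\hat{\mathbb E}x,\qquad \tilde x_i=x_i-\bar x,\qquad \hat\Sigma=\hat{\mathbb E}\,\tilde x\tilde x^\top,\qquad z_i=\tilde x_i/\|\tilde x_i\|.$$

### 2.2 Gradient-Matching Dataset Condensation Algorithm

Let $q(w,z)=\mathbb 1\{\langle w,z\rangle<1\}$ be the hinge activity indicator. For synthetic samples $S=(s_1,\dots,s_m)$, the negative hinge gradients on real and synthetic data are

$$g_{\mathcal T}(w)=\hat{\mathbb E}\,q(w,z)z,\qquad g_{\mathcal S}(w)=\frac1m\sum_jq(w,s_j)s_j .$$

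Label signs can be dropped because $w$ will have a symmetric law. As in Anonymous (n.d.), we differentiate $\|g_{\mathcal S}-g_{\mathcal T}\|^2$ with the indicators held fixed.

**Algorithm 1** (one class).

1. Start from any unit vectors $s_1,\dots,s_m$. Draw $\tau$ uniformly from $\{0,\dots,T-1\}$.
2. Repeat $\tau$ times. Draw $w\sim\mathcal N(0,\sigma^2I_d)$ and independent uniform unit vectors $\zeta_j$. For all $j$ simultaneously, replace $s_j$ by the unit vector in the direction of
$$s_j+\eta\big[q(w,s_j)\big(g_{\mathcal T}(w)-g_{\mathcal S}(w)\big)+\nu\zeta_j\big].$$
3. Return $p_j=\bar x+\hat\ell s_j$, where
$$\hat\ell^{\,2}=(m-1)\Big(\frac1m\sum_js_j^\top\hat\Sigma s_j-\frac1d\operatorname{tr}\hat\Sigma\Big)_+ .$$

The scalar $\hat\ell$ measures the excess variance along the learned directions.

### 2.3 Prototypical Evaluation Framework

We use three classifiers, each of which sees only the condensed set.

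- The *nearest-prototype* rule returns the class of the closest $p_{y,j}$.
- The *soft-prototype* rule maximizes $\sum_j\exp(-\|x-p_{y,j}\|^2/2)$ over $y$.
- The *nearest-hull* rule minimizes the distance from $x$ to the affine hull of $\{p_{y,j}\}_j$ over $y$.

Their population error probabilities are $\mathcal R_{\rm near}$, $\mathcal R_{\rm soft}$ and $\mathcal R_{\rm hull}$. The Bayes risk is $\mathcal R^\star$.

### 2.4 Assumptions

Fix $K,k,m\ge2$, $R\ge1$, $\sigma>0$ and $\delta\in(0,1)$. The constants $c$ (small) and $C$ (large), and those in $O(\cdot)$, depend only on these parameters. Put

$$\rho=\sqrt{\log n/d},\qquad \epsilon=\sqrt{d/n}+\rho .$$

**A1. Constant signal.** In every class, $\|\mu_j\|\le R$, $\pi_j\ge1/R$, and $\Sigma_0$ has $k-1$ eigenvalues that are at least $1/R$.

**A2. High dimension and enough samples.** $\epsilon\le c$.

**A3. Small learning rate.** $0<\nu\le1$, $\ 0<\eta\le c(\nu^2d^{-9})^4$, and $T\ge\eta^{-2}$.

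The next assumption is used only where stated.

**A4. Nearly regular sub-classes.** For every class there are a regular simplex $(v_1,\dots,v_k)$ and $\ell\in[1/R,R]$ such that $\|\mu_j-\bar\mu-\ell v_j\|\le\epsilon_0$ and $|\pi_j-1/k|\le\epsilon_0$, where $\epsilon_0\le c$.

With equal weights, A4 holds with $\epsilon_0=0$ in the following examples:

- orthogonal centers of equal norm;
- the XOR mixture, with centers $\pm\ell e_1$ in one class and $\pm\ell e_2$ in the other;
- three-bit parity, whose classes are the two regular tetrahedra inscribed in a cube.

For independent centers drawn from $\mathcal N(0,I_d/d)$, it holds with $\epsilon_0=O(d^{-1/2})$ with probability $1-\delta$.

## 3 Main Results

We state the generalization theorem first, followed by its dynamical and geometric ingredients. Their proofs are in the appendices.

### 3.1 Provable recovery and generalization

**Theorem 3.1** (Condensation recovers sub-class structure). *Assume A1–A3 and $m\ge k$. For any initialization, with probability at least $1-\delta$, the output of Algorithm 1 satisfies the following.*

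*(i) Every center $\mu_{y,j}$ is within $C\epsilon$ of the affine hull of $\{p_{y,l}\}_l$. Suppose also that $m=k$, and that every center is at distance at least $\Delta\ge1/R$ from the affine hull of the centers of each other class. Then*

$$\mathcal R_{\rm hull}\le(K-1)\,\mathbb P(\chi^2_k\ge\Delta^2/100).$$

*(ii) If $m=k$ and A4 holds, then after relabeling within each class,*

$$\max_{y,j}\|p_{y,j}-\mu_{y,j}\|\le C(\epsilon+\epsilon_0),\qquad \mathcal R_{\rm soft}\le\mathcal R^\star+C(\epsilon+\epsilon_0).$$

*Moreover, if $\Delta_0$ is the least distance between centers of different classes,*

$$\mathcal R_{\rm near}\le(K-1)k\;\mathbb P\big(\mathcal N(0,1)\ge\Delta_0/2-C(\epsilon+\epsilon_0)\big).$$

When $n\log n\le d^2$ we have $\epsilon\le2\sqrt{d/n}$. This is the minimax rate for estimating a single Gaussian mean, so it cannot be improved even if the sub-classes are revealed.

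For XOR and parity both class means vanish. By Jensen's inequality, the population regularized linear SVM is then zero. For parity the class covariances also coincide, so principal components alone cannot solve the task.

### 3.2 Dynamical structure: A potential for activity switching

For unit vectors $s,z$ with $\langle s,z\rangle=t$, let $\phi(t)=\mathbb E_w\,q(w,s)q(w,z)$. Differentiating the bivariate normal distribution function in its correlation gives

$$\phi'(t)=\frac1{2\pi\sqrt{1-t^2}}\exp\Big(-\frac1{\sigma^2(1+t)}\Big).\tag{1}$$

Thus $\phi$ is increasing, and $\phi'(0)$ and $\phi''(0)$ are positive. Also $\phi(-1)=\mathbb P(|\mathcal N(0,\sigma^2)|<1)>0$.

Set $\Psi(t)=\int_0^t\phi$ and $F=F_{\rm self}-F_{\rm data}$, where

$$F_{\rm self}(S)=\frac1{2m}\sum_{j\ne l}\Psi(\langle s_j,s_l\rangle),\qquad F_{\rm data}(S)=\sum_j\hat{\mathbb E}\,\Psi(\langle s_j,z\rangle).$$

On the product of unit spheres, the Riemannian gradient satisfies

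$$-\operatorname{grad}_jF=(I-s_js_j^\top)\,\mathbb E_w\big[q(w,s_j)(g_{\mathcal T}-g_{\mathcal S})\big].\tag{2}$$

Call $S$ *$\gamma$-stationary* if $\|\operatorname{grad}F\|\le\gamma$ and $\operatorname{Hess}F\succeq-\gamma I$.

**Lemma 3.2** (Global convergence). *Let the $z_i$ be arbitrary unit vectors, and let $\gamma,\nu\in(0,1]$. Suppose $0<\eta\le c(\nu^2\gamma^4/d)^4$ and $T\ge\eta^{-2}$. From any initialization, step 2 of Algorithm 1 ends at a $\gamma$-stationary point with probability at least $1-\delta/(2K)$.*

*Remark* 3.3. By Price's theorem, the kernel $\mathbb E_w(1-\langle w,s\rangle)_+(1-\langle w,z\rangle)_+$ has derivative $\sigma^2\phi(t)$ in $t$. Hence $F$ is, up to positive scaling and an additive constant, the squared MMD of this kernel. The next theorem therefore also describes distribution matching on the sphere with these random ReLU features.

### 3.3 Geometric analysis: From stationarity to sub-classes

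**Theorem 3.4** (Shape, span and orientation). *Let the $z_i$ be arbitrary unit vectors, let $2\le m<d$, and let $S$ be $\gamma$-stationary with $\gamma\le1$. Put*

$$M=\hat{\mathbb E}zz^\top,\qquad \beta=\|M\|+\|\hat{\mathbb E}z\|+\gamma,\qquad \kappa=\sup_{\|v\|=1}\hat{\mathbb E}|\langle v,z\rangle|^3 .$$

*There is a regular simplex $U$, with span projector $P$ and $\omega=\hat{\mathbb E}\|Pz\|^4$, for which the following hold. The constants depend only on $m$ and $\sigma$.*

*(i) $\|S-U\|\le C\beta$.*

*(ii) $P$ projects onto the span of $m-1$ leading eigenvectors of a symmetric matrix $M'$ with $\|M'-M\|\le C(\gamma+\beta^2+\kappa)$. Moreover,*

$$\|P^\perp MP\|\le C\big(\gamma+\beta^2+\sqrt{\|M\|\omega}\big).\tag{3}$$

*(iii) For every skew-symmetric $A=PAP$ with $\|A\|\le1$, the function $h_3(\theta)=\sum_j\hat{\mathbb E}\langle e^{\theta A}u_j,z\rangle^3$ satisfies*

$$\max\{|h_3'(0)|,\ h_3''(0)\}\le C(\gamma+\beta^2+\omega).$$

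In our model, the forces that fix the shape, span and orientation have orders $1$, $d^{-1}$ and $d^{-3/2}$. The last two are proportional to $\phi'(0)$ and $\phi''(0)$. If all hinges were always active, $\phi$ would be constant and both would vanish.

The next lemma shows that the orientation cannot get stuck at a wrong value.

**Lemma 3.5** (No spurious orientations). *Let $f(Q)=\sum_{i,j}Q_{ij}^3$, and let $Q$ be a $k\times k$ orthogonal matrix with $Q\mathbf 1=\mathbf 1$. Suppose that, at $\theta=0$,*

$$\Big|\frac d{d\theta}f(Qe^{\theta\Omega})\Big|\le\varepsilon,\qquad \frac{d^2}{d\theta^2}f(Qe^{\theta\Omega})\le\varepsilon$$

*for all skew-symmetric $\Omega$ with $\Omega\mathbf 1=0$ and $\|\Omega\|\le1$. Then $Q$ is within $C_k\varepsilon$ of a permutation matrix.*

To use part (iii) of Theorem 3.4 when $n$ is only of order $d$, we must show that the simplex does not align with individual training points. Inequality (3) provides this control.

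**Lemma 3.6** (Stationary points for Gaussian classes). *Assume A1, A2 and $m\ge k$. With probability at least $1-\delta/2$, the following holds in every class. We have $\|\bar x-\bar\mu\|\le C\epsilon$, and every $d^{-2}$-stationary $S$ satisfies*

$$\|S-U\|\le C/d,\qquad \|P^\perp P_0\|\le C\epsilon,\qquad |\hat\ell^{\,2}-\operatorname{tr}\Sigma_0|\le C\epsilon,$$

*with $U,P$ as in Theorem 3.4. If $m=k$ and A4 holds, then also $\max_j\|s_j-v_j\|\le C(\epsilon+\epsilon_0)$ after relabeling.*

*Proof of Theorem 3.1.* Apply Lemma 3.2 with $\gamma=d^{-2}$ to each class, conditionally on the data, and then apply Lemma 3.6. The total failure probability is at most $\delta$. By A1, $\hat\ell$ is bounded above and below.

(i) Since $U\mathbf 1=0$, we can write $P(\mu_j-\bar\mu)=\hat\ell\sum_la_lu_l$ with $\sum_la_l=1$ and $\|a\|\le C$. Then $\|\sum_la_lp_l-\mu_j\|\le C\epsilon$.

If $m=k$, the projectors have equal rank, so $\|P-P_0\|\le C\epsilon$. Each condensed hull passes within $C\epsilon$ of $\bar\mu$, and the projector onto its direction space is within $C\epsilon$ of $P_0$. As the centers are bounded, their distances to the true and condensed hulls differ by at most $C\epsilon\le\Delta/4$.

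Consider a test point $\mu+\xi$. Let $h$ and $h'$ be the residuals of $\mu$ from its own condensed hull and from a competing one. Put $H=\|h'\|$. Then $H\ge\Delta/2$ and $\|h\|\le H/2$.

Let $N$ be the norm of the projection of $\xi$ onto the span of $h'-h$ and the competing direction space. This span has dimension at most $k$. Expanding the two squared distances shows that the competitor can win only if

$$\tfrac34H^2\le H^2-\|h\|^2\le N^2+3HN .$$

This forces $N\ge H/5\ge\Delta/10$. A union bound over competitors proves (i).

(ii) Under A4, $\operatorname{tr}\Sigma_0=\ell^2+O(\epsilon_0)$, so the bound on $\|p_j-\mu_j\|$ follows from Lemma 3.6.

The soft-prototype rule is the Bayes rule for the equal-weight mixtures centered at the prototypes. That model is within $C(\epsilon+\epsilon_0)$ of the true one in total variation, and the excess risk is at most twice this distance.

Finally, consider the bisector between $p_{y,j}$ and a prototype of another class. The signed distance from $\mu_{y,j}$ to it is at least $\Delta_0/2-C(\epsilon+\epsilon_0)$. A union bound gives the last claim. If two such prototypes coincide, the claimed bound is at least one. □

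### 3.4 Consequences for coresets

Call a learner *rotation-invariant* if the law of its prediction is unchanged when one orthogonal map is applied to all its training inputs and to the test input. Examples are radial and dot-product kernel machines, and fully connected networks trained by gradient descent from Gaussian initialization.

**Proposition 3.7** (Selection fails). *Assume A1 and $n\ge2$. With probability at least $1-\delta$, the following hold simultaneously for all nonempty subsets of the training set.*

*(i) If the subset has $L$ points, every rotation-invariant learner trained on it, with any sample weights, has risk at least $1-1/K-C\sqrt{L\log n/d}$.*

*(ii) Whatever its size, the nearest-prototype rule on the subset has risk at least $1-1/K-C\log n/\sqrt d$.*

For example, take the XOR mixture with $n=\lceil d\log d\rceil$. Four synthetic samples give risk $\mathcal R^\star+o(1)$ under the soft-prototype rule. Any $o(d/\log d)$ real samples give risk at least $1/2-o(1)$ under every rotation-invariant rule, even if they are chosen with knowledge of the centers.

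## 4 Discussion

The usefulness of a condensed set is not limited by the accuracy of its proxy. An untrained linear hinge model exposes the second and third moments of a class through its activity pattern, and gradient matching turns them into denoised prototypes.

The results have definite limits. The iteration bound is a polynomial of very high degree, and we have not tracked the dependence on $k$ and $m$. Recovery of individual centers is proved only for $m=k$. Near-equidistance is necessary for that recovery, because Theorem 3.4 forces the output to be nearly a regular simplex. We do not analyze longer inner loops or unnormalized synthetic samples, and we report no experiments.

## References

I. Alon, A. Globerson, and A. Wiesel. On the optimization landscape of maximum mean discrepancy. arXiv:2110.13452, 2021.

Anonymous. Provable generalization of dataset condensation for classification via signal–noise dynamics. Manuscript under review, n.d.

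Y. Chen, W. Huang, and T.-W. Weng. Provable and efficient dataset distillation for kernel ridge regression. *NeurIPS*, 2024.

N. Doss, Y. Wu, P. Yang, and H. H. Zhou. Optimal estimation of high-dimensional location Gaussian mixtures. arXiv:2002.05818, 2020.

Z. Fan, Y. Sun, T. Wang, and Y. Wu. Likelihood landscape and maximum likelihood estimation for the discrete orbit recovery model. *Comm. Pure Appl. Math.*, 2023.

R. Ge, F. Huang, C. Jin, and Y. Yuan. Escaping from saddle points: Online stochastic gradient for tensor decomposition. *COLT*, 2015.

D. Hsu and S. M. Kakade. Learning mixtures of spherical Gaussians: Moment methods and spectral decompositions. *ITCS*, 2013.

Z. Izzo and J. Zou. A theoretical study of dataset distillation. *NeurIPS Workshop on Mathematics of Modern Machine Learning*, 2023.

D. Jin. Local maxima of the entrywise $\ell_4$ norm on the orthogonal group. arXiv:2607.12431, 2026.

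M. Journée, F. Bach, P.-A. Absil, and R. Sepulchre. Low-rank optimization on the cone of positive semidefinite matrices. *SIAM J. Optim.*, 2010.

A. Katsevich and A. S. Bandeira. Likelihood maximization and moment matching in low SNR Gaussian mixture models. *Comm. Pure Appl. Math.*, 2023.

Y. Kinoshita, N. Nishikawa, and T. Toyoizumi. Dataset distillation efficiently encodes low-dimensional representations from gradient-based learning of non-linear tasks. *ICML*, 2026. arXiv:2603.14830.

G. Li, T. Ogawa, and M. Haseyama. How much source data does distribution matching need? arXiv:2612.32843, 2026.

T. J. Logarajah, J. Knoblauch, and L. Sharrock. On the optimisation landscape of overparameterised weighted MMD. arXiv:2610.19861, 2026.

A. Maalouf, M. Tukan, N. Loo, R. Hasani, M. Lechner, and D. Rus. On the size and approximation error of distilled datasets. *NeurIPS*, 2023.

M. Refinetti, S. Goldt, F. Krzakala, and L. Zdeborová. Classifying high-dimensional Gaussian mixtures: Where kernel methods fail and neural networks succeed. *ICML*, 2021.

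R. Vershynin. *High-Dimensional Probability*. Cambridge University Press, 2018.

T. Wang, J.-Y. Zhu, A. Torralba, and A. A. Efros. Dataset distillation. arXiv:1811.10959, 2018.

B. Zhao, K. R. Mopuri, and H. Bilen. Dataset condensation with gradient matching. *ICLR*, 2021.

## A Preliminary Lemmas

We use Gaussian norm concentration and three standard estimates (see Vershynin, 2018).

- For $n\ge d$ independent copies of a vector of bounded sub-Gaussian norm, the empirical second-moment matrix has expected error $O(\sqrt{d/n})$.
- An $n\times d$ standard Gaussian matrix has expected $\ell_2\to\ell_4$ norm $O(n^{1/4}+\sqrt d)$, by Chevet's inequality.
- A $d\times L$ standard Gaussian matrix has least singular value at least $\sqrt d-\sqrt L-t$ with probability at least $1-e^{-t^2/2}$.

Let $\alpha_i=\sqrt d/\|\tilde x_i\|$, so that $\sqrt d\,z_i=\alpha_i\tilde x_i$. Let $\hat P$ project onto the $k-1$ leading eigenvectors of $\hat\Sigma$.

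**Lemma A.1.** *Under A1 and A2, with probability at least $1-\delta/2$, every class satisfies:*

*(a) $\max_i|\alpha_i-1|\le C\rho$ and $\hat{\mathbb E}(\alpha-1)^2\le C/d$.*

*(b) $\|\bar x-\bar\mu\|+\|\hat\Sigma-I-\Sigma_0\|\le C\sqrt{d/n}$.*

*(c) $\sup_{\|v\|=1}\hat{\mathbb E}\langle v,\tilde x\rangle^4\le C(1+d^2/n)$.*

*(d) $\hat{\mathbb E}\|P_0\tilde x\|^4\le C$, and for all unit $u$ in the range of $P_0$,*

$$\Big|\hat{\mathbb E}\langle u,\tilde x\rangle^3-\sum_j\pi_j\langle u,\mu_j-\bar\mu\rangle^3\Big|\le C/\sqrt n .$$

*(e) $\hat{\mathbb E}\|\hat P\tilde x\|^4\le C$.*

*Proof.* Since $C$ may depend on $\delta$, bounds in expectation suffice by Markov's inequality.

(a) Given the sub-classes, $\tilde x_i$ is Gaussian with covariance $(1-1/n)I$ and mean of norm at most $2R$. So $\|\tilde x_i\|-\sqrt d$ has bounded sub-Gaussian norm. Its maximum absolute value is $O(\sqrt{\log n})$ and its mean square is $O(1)$. Both claims follow because $\rho$ is small.

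(b) Use the first standard estimate and $\mathbb E\|\bar x-\bar\mu\|^2\le Cd/n$.

(c) Use the second estimate. The centers add at most $Rn^{1/4}$ to the $\ell_2\to\ell_4$ norm of the data matrix, and centering at most doubles that norm.

(d) The vectors $P_0(x_i-\bar\mu)$ are independent and centered, have bounded moments, and lie in a space of dimension $k-1$. Apply Chebyshev's inequality to their moments of order at most four.

(e) Condition on the sub-classes. We may assume that each has at least $n/(2R)$ samples. Let $\mathcal L\subset\mathbb R^n$ be the span of their indicator vectors, and let $Y$ have rows $\tilde x_i^\top$. An orthogonal map of $\mathbb R^n$ that fixes $\mathcal L$ pointwise preserves the law of $Y$ and the value of $\hat\Sigma$.

Take a leading unit eigenvector $\hat v$, chosen as a function of $\hat\Sigma$. Write $Y\hat v=a+a^\perp$ with $a\in\mathcal L$ and $a^\perp\perp\mathcal L$. By (b), both parts have squared norm at most $Cn$. Since $a$ is constant on sub-classes, $\|a\|_\infty\le C$.

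By the invariance above, the direction of $a^\perp$ is uniform in $\mathcal L^\perp$. Such a unit vector has expected $\|\cdot\|_4^4$ at most $3n/(n-k)^2$. Hence $\|Y\hat v\|_4^4\le Cn$ with the required probability. Summing over the $k-1$ eigenvectors proves (e). □

## B Missing Proofs

Symbols introduced inside a subsection are local to it.

### B.1 Proof of Lemma 3.2

Here configurations are viewed as vectors in $\mathbb R^{dm}$.

**Smoothness.** By (1), $\Psi$ extends smoothly past $-1$. Near $1$ it is an affine function plus $(1-t)^{3/2}$ times a smooth function. For unit vectors, $1-\langle s,s'\rangle=\|s-s'\|^2/2$, and $v\mapsto\|v\|^3$ has a Lipschitz Hessian with a dimension-free constant.

Extend $F$ to a neighborhood of the product of spheres by normalizing its arguments. Then $F$, $\nabla F$ and $\nabla^2F$ are bounded by $C$, and $\nabla^2F$ is $C$-Lipschitz.

Run the recursion for $2T$ steps, independently of $\tau$. Let $\Pi_t$ be the tangent projector at $S_t$, and put $g_t=\nabla F(S_t)$ and $B_t=\nabla^2F(S_t)\Pi_t$. The Riemannian gradient and Hessian are $g_t$ and $\Pi_tB_t$. By (2),

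$$S_{t+1}=S_t+\eta(\chi_t-g_t)+O(\eta^2),\qquad g_{t+1}=g_t+\eta B_t(\chi_t-g_t)+O(\eta^2).\tag{4}$$

Here $\chi_t$ is a bounded martingale difference. Because of the injected noise, its conditional covariance is at least $(\nu^2/d)\Pi_t$.

**Small gradient.** Taylor expansion gives

$$\mathbb EF(S_{t+1})\le\mathbb EF(S_t)-\eta\,\mathbb E\|g_t\|^2+C\eta^2 .$$

Summing, and using $T\ge\eta^{-2}$, gives $\sum_{t<2T}\mathbb E\|g_t\|^2\le CT\eta$.

From now on the index $i$ refers to time $\tau+i$. Let $D_i=\|S_i-S_0\|$. For $0\le i\le T$, the last bound and (4) give

$$\mathbb E\|g_i\|^2\le C\eta,\qquad \mathbb ED_i^2\le C(1+i\eta)^2\eta .\tag{5}$$

In particular, $\mathbb P(\|g_0\|>\gamma)\le C\eta/\gamma^2$.

**Negative curvature is unlikely.** Let $p$ be the probability that the least Hessian eigenvalue at time $\tau$ equals $-\lambda$ for some $\lambda>\gamma$. On this event, let $v$ be a corresponding unit tangent eigenvector. Otherwise put $v=0$ and $\lambda=\gamma$. In both cases $B_0^\top v=-\lambda v$ and $\gamma\le\lambda\le C$.

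Put $y_i=\langle v,g_i\rangle$ and $b_i=\langle B_i^\top v,\chi_i\rangle$. Since $\|B_i-B_0\|\le CD_i$, (4) gives

$$y_{i+1}=(1+\eta\lambda)y_i+\eta b_i+e_i,\qquad |e_i|\le C(\eta D_i\|g_i\|+\eta^2).$$

Let $\theta=\gamma^{-1}\log(1/\eta)$ and $I=\lceil\theta/\eta\rceil\le T$. Define the martingale sum

$$Z=\eta\sum_{i<I}(1+\eta\lambda)^{-i-1}b_i .$$

We have $(1+\eta\lambda)^{-I}\le\sqrt\eta$. By (5) and Cauchy–Schwarz, $\sum_{i<I}\mathbb E|e_i|\le C\theta^2\eta$. Unrolling the recursion therefore gives

$$\mathbb E|y_0+Z|\le\sqrt\eta\,\mathbb E|y_I|+C\theta^2\eta\le C\theta^2\eta .$$

Conditional Jensen gives $\mathbb E|y_0|\le\mathbb E|y_0+Z|$, so $\mathbb E|Z|\le C\theta^2\eta$. Azuma's inequality gives $\mathbb EZ^4\le C\eta^2/\gamma^2$. By Hölder's inequality,

$$\mathbb EZ^2\le(\mathbb E|Z|)^{2/3}(\mathbb EZ^4)^{1/3}\le C\gamma^{-2}\eta^{4/3}\log^{4/3}(1/\eta).$$

For a lower bound, keep only the terms with $i<1/\eta$. For these, (5) gives $\mathbb E\|B_i^\top v\|^2\ge p\gamma^2/2-C\eta$. Orthogonality of martingale increments yields

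$$\mathbb EZ^2\ge c\,\eta\,\frac{\nu^2}d\Big(\frac{p\gamma^2}2-C\eta\Big).$$

Comparing the two bounds gives $p\le Cd\nu^{-2}\gamma^{-4}\eta^{1/4}$. The hypothesis on $\eta$ makes $p+C\eta/\gamma^2\le\delta/(2K)$. □

### B.2 Proof of Theorem 3.4

**Shape.** Let $G=S^\top S$. Define the symmetric matrix $\Gamma$ by

$$\Gamma_{jl}=\phi(G_{jl})\quad(j\ne l),\qquad \Gamma_{jj}=-\sum_{l\ne j}\phi(G_{jl})G_{jl}.$$

Then $\operatorname{grad}F_{\rm self}=S\Gamma/m$ and $\langle\Gamma,G\rangle=0$. Since $|\phi(t)-\phi(0)|\le C|t|$, Cauchy–Schwarz gives $\|\operatorname{grad}F_{\rm data}\|\le C\beta$. Hence $\|S\Gamma\|\le C\beta$.

Choose a unit vector $u$ orthogonal to all $s_j$. For $a\in\mathbb R^m$, follow the geodesic $s_j\cos(a_j\theta)+u\sin(a_j\theta)$. At $\theta=0$ we have $F_{\rm self}''=a^\top\Gamma a/m$. Since $\phi'\ge0$,

$$F_{\rm data}''\ge-\sum_ja_j^2\,\hat{\mathbb E}\,\phi(\langle s_j,z\rangle)\langle s_j,z\rangle\ge-C\beta\|a\|^2 .$$

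Stationarity thus gives $\Gamma\succeq-C\beta I$.

Put $t_0=-1/(m-1)$ and $\Pi=I-\mathbf 1\mathbf 1^\top/m$. A regular simplex has Gram matrix $G^\star=\frac m{m-1}\Pi$. Expanding $\langle\Gamma-\phi(t_0)\mathbf 1\mathbf 1^\top,G-G^\star\rangle$ gives

$$\sum_{j\ne l}\big(\phi(G_{jl})-\phi(t_0)\big)(G_{jl}-t_0)+\phi(t_0)\|S\mathbf 1\|^2=-\langle\Gamma,G^\star\rangle .\tag{6}$$

The left side is at least $c(\|G-G^\star\|^2+\|S\mathbf 1\|^2)$. For $m\ge3$, this holds because $\phi$ is positive and increasing and $\phi'(t_0)>0$. For $m=2$, use $\phi(-1)>0$ and $\|S\mathbf 1\|^2=2(G_{12}+1)$.

The polar decomposition of $S\Pi$ on $\mathbf 1^\perp$ provides a regular simplex $U=S+E$ with $\|E\|\le C(\|G-G^\star\|+\|S\mathbf 1\|)$. Since $G^\star=U^\top U$ and $\|E\|\le C$, the right side of (6) equals

$$-2\langle S\Gamma,E\rangle-\langle\Gamma,E^\top E\rangle\le C\beta\|E\| .$$

So $c\|E\|^2\le C\beta\|E\|$, which proves (i).

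**Rotations.** For skew-symmetric $A$ with $\|A\|\le1$, follow the path $e^{\theta A}S$. It leaves $F_{\rm self}$ constant, so at $\theta=0$ we have $|F_{\rm data}'|\le C\gamma$ and $F_{\rm data}''\le C\gamma$.

Let $a_1,a_2,a_3>0$ be the first three Taylor coefficients of $\Psi$ at zero. For $p\in\{2,3\}$, the remainder $\Psi_p(t)=\Psi(t)-\sum_{l\le p}a_lt^l$ satisfies

$$|\Psi_p'(t)|\le C|t|^p,\qquad \Psi_p''(t)\ge-C|t|^{p-1}\qquad(|t|<1).$$

Near zero these are Taylor's theorem. Elsewhere they follow from $0\le\phi\le1$ and $\phi'\ge0$.

Define $h_l(\theta)=\sum_j\hat{\mathbb E}\langle e^{\theta A}u_j,z\rangle^l$. For $l\le3$, replacing $U$ by $S$ changes $h_l'(0)$ and $h_l''(0)$ by at most

$$C\|S-U\|\big(\|\hat{\mathbb E}z\|+\|M\|\big)\le C\beta^2 .$$

Also $h_1=0$ and $h_2(\theta)=\frac m{m-1}\operatorname{tr}(e^{\theta A}Pe^{-\theta A}M)$.

Write $t_j=\langle s_j,z\rangle$, $\dot t_j=\langle As_j,z\rangle$ and $\ddot t_j=\langle A^2s_j,z\rangle$. The preceding bounds give

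$$\Big|\sum_{l=2}^pa_lh_l'(0)\Big|\le C\Big(\gamma+\beta^2+\sum_j\hat{\mathbb E}|t_j|^p|\dot t_j|\Big),\tag{7}$$

$$\sum_{l=2}^pa_lh_l''(0)\le C\Big(\gamma+\beta^2+\sum_j\hat{\mathbb E}\big[|t_j|^{p-1}\dot t_j^{\,2}+|t_j|^p|\ddot t_j|\big]\Big).\tag{8}$$

If $|t_j|=1$, then $\dot t_j=0$ and the term involving $\Psi''$ is absent from the second derivative, so the bounds still hold.

**Span.** Take $p=2$ and $A=vu^\top-uv^\top$, where $u$ and $v$ are unit vectors in the ranges of $P$ and $P^\perp$. Then

$$h_2'(0)=\tfrac{2m}{m-1}v^\top Mu,\qquad h_2''(0)=\tfrac{2m}{m-1}(v^\top Mv-u^\top Mu).$$

By Hölder's inequality, the averages in (7) and (8) are at most $C\kappa$. With $\varepsilon=C(\gamma+\beta^2+\kappa)$, we get $\|P^\perp MP\|\le\varepsilon$ and $v^\top Mv\le u^\top Mu+\varepsilon$ for all such $u,v$. The matrix

$$M'=PMP+P^\perp MP^\perp+\varepsilon P$$

therefore has the required properties. For (3), use $t_j^2\le2\|Pz\|^2+C\beta^2$ and Cauchy–Schwarz in (7).

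**Orientation.** Take $p=3$ and $A=PAP$. Then $h_2$ is constant. Each of $|t_j|$, $|\dot t_j|$ and $|\ddot t_j|$ is at most $\|Pz\|+C\beta$. The averages in (7) and (8) are thus at most $C(\omega+\beta^4)$. Since $\beta\le3$, (iii) follows. □

### B.3 Proof of Lemma 3.5

We need an elementary variance inequality.

**Lemma B.1.** *Let $0<a<1$ and $s=1-a^2$. Let finitely many reals $x_j\le a$ satisfy $\sum_jx_j^2=s$. Let $u$ and $V$ be the mean and variance of $a-x_j$ under the weights $x_j^2/s$. If $u\le1$, then $V\le u(1-au)$.*

*Proof.* Let $L=\max_j(a-x_j)$. Then $V\le u(L-u)$, so it suffices to have $L-1\le(1-a)u$. This holds if $L\le1$.

Suppose $L>1$, and put $y=L-a>1-a$. The entry $-y$ alone gives $u\ge Ly^2/s$.

*Case $a\le2/3$.* We have

$$(1+a)\big[(1-a)u-(L-1)\big]\ge y^3+ay^2-(1+a)y+1-a^2 .$$

For $y\in[0,1]$ the right side decreases in $a$. At $a=2/3$, its minimum over $y\ge0$ is $5/729$, attained at $y=5/9$. So it is positive.

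*Case $a>2/3$.* We first show that the power sums $m_3,m_4$ of any unit vector satisfy $2m_4\le1+m_3^2$. This is clear if $m_4\le1/2$. Otherwise the largest absolute coordinate $\alpha$ has $\alpha^2>1/2$. Put $\alpha'=\sqrt{1-\alpha^2}$ and $p=\alpha\alpha'\le1/2$. Then

$$m_4\le1-2p^2,\qquad m_3^2\ge(\alpha^3-\alpha'^3)^2=1-3p^2-2p^3\ge1-4p^2,$$

as required.

Applying this to $x/\sqrt s$ gives $2V\le s-(a-u)^2$. It remains to show that

$$\psi(u):=s-(a-u)^2-2u(1-au)=(2a-1)u^2-2(1-a)u+1-2a^2$$

is nonpositive. We have $u_0\le u\le1$, where $u_0=(1-a)/(1+a)$. The function $\psi$ is convex, $\psi(1)=-2(1-a)^2$, and

$$(1+a)^2\psi(u_0)=-2+8a-4a^2-4a^3-2a^4 .$$

This polynomial equals $-2/81$ at $a=2/3$ and decreases afterwards. □

*Proof of Lemma 3.5.* We first treat $\varepsilon=0$, by induction on $k$. The case $k=1$ is trivial.

**Derivatives.** Let $W=Q^\top(Q\circ Q)$, where $\circ$ is the entrywise product. The matrix $Q\circ Q$ is doubly stochastic, so $\|W\|\le1$ and $W\mathbf 1=W^\top\mathbf 1=\mathbf 1$. Along $Qe^{\theta\Omega}$,

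$$f'=3\langle W,\Omega\rangle,\qquad \tfrac16f''=\sum_{i,j}Q_{ij}(Q\Omega)_{ij}^2+\tfrac12\langle W,\Omega^2\rangle .$$

Taking $\Omega$ proportional to $W-W^\top$ shows that $W$ is symmetric.

Permute rows and columns so that $a=Q_{11}$ is a largest entry. Then $a\ge1/k$. If $a=1$, then $Q=1\oplus Q'$ and the induction hypothesis applies to $Q'$. So assume $a<1$. We will find an admissible direction with $f''>0$.

Put $s=1-a^2$, $e=e_1$, $r=Q^\top e$ and $b=Qe$. Let $(u,V_r)$ and $(v,V_b)$ be the quantities of Lemma B.1 for $(r_j)_{j\ne1}$ and $(b_i)_{i\ne1}$. Set $\bar u=(u+v)/2$.

Symmetry of $W$ gives $Wr=r\circ r$, and by definition $We=Q^\top(b\circ b)$. Therefore

$$e^\top r=a,\qquad e^\top Wr=a^2,\qquad r^\top Wr=a-su,\qquad e^\top We=a-sv,\tag{9}$$

$$X:=e^\top W^2r=\sum_{i,j}Q_{ij}b_i^2r_j^2 .$$

**A test direction.** Let $\tilde e=e-\mathbf 1/k$, $\tilde r=r-\mathbf 1/k$ and $\Omega=\tilde r\tilde e^\top-\tilde e\tilde r^\top$. Then $\Omega\mathbf 1=0$ and $Q\Omega=D+E/k$, where

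$$D=ee^\top-br^\top,\qquad E=(b-e)\mathbf 1^\top+\mathbf 1(r-e)^\top .$$

Directly, $\sum Q_{ij}D_{ij}^2=X+a-2a^3$. All row and column sums of $Q\circ D$ vanish, so $\sum Q_{ij}D_{ij}E_{ij}=0$. Since $Q(r-e)=e-b$,

$$\sum Q_{ij}E_{ij}^2=\|b-e\|^2+\|r-e\|^2+2(b-e)^\top Q(r-e)=0 .$$

By (9),

$$\tfrac12\langle W,\Omega^2\rangle=(a-\tfrac1k)(a^2-\tfrac1k)-(1-\tfrac1k)(a-s\bar u-\tfrac1k).$$

Adding these terms gives

$$\tfrac16f''=(X-a^3+s\bar u)+\frac sk(1-\bar u).\tag{10}$$

By (9), the inequality $(r-e)^\top W(r-e)\ge-\|r-e\|^2$ is equivalent to $\bar u\le1$. So the last term of (10) is nonnegative.

**Case $\bar u\ge1/2$.** Since $\|W\|\le1$,

$$0\le\|(W-aI)(r+e)\|^2+\|r-e\|^2-\|W(r-e)\|^2=4(X-a^3+as\bar u)+2(1-a)s .$$

Hence

$$\tfrac16f''\ge(1-a)s(\bar u-\tfrac12)+\tfrac sk(1-\bar u)>0 .$$

**Case $\bar u<1/2$.** Now $u,v<1$, so Lemma B.1 applies to both. We have

$$X-a^3=e^\top(W-aI)^2r=(ab-b\circ b)^\top Q\,(ar-r\circ r).$$

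Decompose

$$ar-r\circ r=u(r-ae)+r^\perp,\qquad ab-b\circ b=v(b-ae)+b^\perp .$$

Here $r^\perp$ is orthogonal to $e$ and $r$, and has squared norm $sV_r$. Likewise $b^\perp$ is orthogonal to $e$ and $b$, and has squared norm $sV_b$.

The matrix $Q$ maps $\operatorname{span}(e,r)$ onto $\operatorname{span}(b,e)$, and $(b-ae)^\top Q(r-ae)=-as$. By Cauchy–Schwarz and Lemma B.1,

$$X-a^3\ge-s\big(auv+\sqrt{V_rV_b}\big)\ge-\tfrac s2\big(au^2+V_r+av^2+V_b\big)\ge-s\bar u .$$

So (10) is again positive. Both cases contradict the hypothesis, and $Q$ is a permutation matrix.

**Positive $\varepsilon$.** By compactness and the case just proved, $Q$ lies in any prescribed neighborhood of the permutation matrices once $\varepsilon$ is small enough. At a permutation matrix, $f'=0$ and $f''=-3\|\Omega\|_F^2$. Near such a nondegenerate critical point, the distance to it is at most a constant times the gradient norm. This proves the lemma for small $\varepsilon$. Enlarging $C_k$ covers the remaining values. □

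### B.4 Proof of Lemma 3.6

Work on the event of Lemma A.1, and apply Theorem 3.4 with $\gamma=d^{-2}$.

By (a) and (b), $\|dM-\hat\Sigma\|\le C\rho$. Since $\sqrt d\,\hat{\mathbb E}z=\hat{\mathbb E}(\alpha-1)\tilde x$, Cauchy–Schwarz gives $\|\hat{\mathbb E}z\|\le C/d$. Thus $\beta\le C/d$ and $\|S-U\|\le C/d$. By (b), (c) and Cauchy–Schwarz,

$$\kappa\le Cd^{-3/2}(1+d/\sqrt n)\le C\epsilon/d .$$

**Step 1: the span.** We now have $\|dM'-I-\Sigma_0\|\le C\epsilon$. By Weyl's inequality, all eigenvalues of $dM'$ after the first $k-1$ are $1+O(\epsilon)$. Since $m\ge k$, it follows that $\|P^\perp(dM'-I)\|\le C\epsilon$.

Hence $\|P^\perp\Sigma_0\|\le C\epsilon$, and A1 gives $\|P^\perp P_0\|\le C\epsilon$. Furthermore,

$$\tfrac{m-1}m\sum_js_j^\top\hat\Sigma s_j=\operatorname{tr}(P\hat\Sigma)+O(1/d)=m-1+\operatorname{tr}\Sigma_0+O(\epsilon),$$

and $\operatorname{tr}\hat\Sigma/d=1+O(\epsilon)$. This proves the bound on $\hat\ell$.

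From now on $m=k$, so $\|P-P_0\|\le C\epsilon$.

**Step 2: no alignment with individual samples.** Put $D=\|P-\hat P\|$. The matrix $P-\hat P$ has rank at most $2k$. So (a), (c) and (e) give

$$d^2\omega\le C(1+D^4d^2/n).\tag{11}$$

On the range of $P$, the eigenvalues of $P\hat\Sigma P$ are at least $1+1/R-C\epsilon$. On the range of $\hat P^\perp$, those of $\hat\Sigma$ are at most $1+C\epsilon$. Also $\|\hat P^\perp P\|=D$. Taking norms in the identity

$$\hat P^\perp P\,(P\hat\Sigma P)=\hat\Sigma\,\hat P^\perp P-\hat P^\perp(P^\perp\hat\Sigma P)$$

therefore gives $D\le C\|P^\perp\hat\Sigma P\|$. By (3) and (11),

$$D\le C\big(\rho+1/d+\sqrt{d\omega}\big)\le C\rho+CD^2\sqrt{d/n}.$$

Since $D\le1$ and $\sqrt{d/n}$ is small, the last term can be absorbed. Thus $D\le C\rho$, and (11) becomes

$$\omega\le Cd^{-2}(1+\log^2n/n)\le Cd^{-2}.\tag{12}$$

**Step 3: the orientation.** Assume A4, and write $\epsilon'=\epsilon+\epsilon_0$. Let $O$ be the orthogonal polar factor of $PP_0+P^\perp P_0^\perp$. It maps the range of $P_0$ onto that of $P$, and $\|O-I\|\le C\epsilon$. Put $v_j'=Ov_j$.

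For a unit vector $u$ in the range of $P$, compare $\sqrt d\langle u,z\rangle$ with $\langle O^\top u,\tilde x\rangle$. By (a) and (b), their difference has empirical $L^2$ norm at most $C\epsilon$. By (12) and (d), both have bounded empirical $L^4$ norm. Their third moments therefore differ by at most $C\epsilon$. Together with (d) and A4, this gives

$$\Big|d^{3/2}\,\hat{\mathbb E}\langle u,z\rangle^3-\frac{\ell^3}k\sum_j\langle u,v_j'\rangle^3\Big|\le C\epsilon' .\tag{13}$$

Both terms are cubic forms on a space of dimension $k-1$. So their first two derivatives also differ by at most $C\epsilon'$ on the unit ball.

Let $\tilde U$ and $\tilde V$ be the matrices $(u_i)$ and $(v_j')$ multiplied by $\sqrt{(k-1)/k}$. Then

$$Q=\tilde U^\top\tilde V+\mathbf 1\mathbf 1^\top/k$$

is orthogonal, fixes $\mathbf 1$, and satisfies $\tilde U=\tilde VQ^\top$.

For $\Omega$ as in Lemma 3.5, take $A=-\tilde V\Omega\tilde V^\top$. Rotating $U$ by $e^{\theta A}$ replaces $Q$ by $Qe^{\theta\Omega}$. The entries of this matrix have constant sum and constant sum of squares, so

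$$\sum_{i,j}\langle e^{\theta A}u_i,v_j'\rangle^3=\Big(\frac k{k-1}\Big)^3f(Qe^{\theta\Omega})+\text{const}.$$

Theorem 3.4(iii), (12) and (13) now give the hypotheses of Lemma 3.5 with $\varepsilon=C(\epsilon'+d^{-1/2})\le C\epsilon'$. So $Q$ is within $C\epsilon'$ of a permutation matrix. After relabeling, $\|u_j-v_j'\|\le C\epsilon'$, and hence $\|s_j-v_j\|\le C\epsilon'$. □

### B.5 Proof of Proposition 3.7

We may assume $\log n\le cd$, since otherwise both claims are trivial. Write $\hat x_i=x_i/\|x_i\|$ and $B=C\sqrt{\log n}$. By Gaussian tail bounds and union bounds, the following hold together with probability at least $1-\delta$.

- For all training points and all centers $\mu$, $\ |\langle x_i,\mu\rangle|\le B$.
- For all $i\ne i'$, $\ \|x_i\|-\langle\hat x_i,x_{i'}\rangle\ge\sqrt d/2$.
- For every $L\le cd/\log n$, any $L$ training points form a matrix with least singular value at least $\sqrt d/2$.

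For the third item, the centers contribute a matrix of norm at most $R\sqrt L$, and there are at most $(Kn)^L$ subsets.

(i) We may assume $L\le cd/\log n$. Let $P$ project onto the span of the selected points. The first and third items give $\|P\mu\|\le2B\sqrt{L/d}$ for every center $\mu$.

A rotation-invariant prediction depends on the test point only through the pair $(Px,\|P^\perp x\|^2)$. Compare the laws of this pair under $x=\mu+\xi$ and under $x=\xi$. Its components are independent under both.

The first components are within $\|P\mu\|$ in total variation. The second components are noncentral and central $\chi^2_p$ variables, with $p=d-L$. The noncentral one is a mixture of $\chi^2_{p+2j}$ laws, where $j$ is Poisson with mean at most $R^2/2$. Moreover,

$$\operatorname{TV}(\chi^2_p,\chi^2_{p+2})=\tfrac12\mathbb E|\chi_p^2/p-1|\le p^{-1/2}.$$

The total distance is thus at most $C\sqrt{L\log n/d}$. Under $x=\xi$ the prediction is independent of the label and has accuracy $1/K$. This proves (i).

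(ii) The rule maximizes the score $\langle x,x_i\rangle-\|x_i\|^2/2$ over the subset. Let $V_i$ be its Voronoi cells, and put $h=5B/\sqrt d$.

On $V_i+h\hat x_i$, the score of $i$ exceeds every other score by more than $2B$, by the second item. These shifted cells are therefore disjoint. If $\xi$ lies in one of them, the first item shows that the predictions at $\mu+\xi$ and at $\xi$ agree.

By a Gaussian change of variables and Jensen's inequality, the total probability of the shifted cells is

$$\sum_i\mathbb E\big[\mathbb 1\{\xi\in V_i\}\,e^{-h\langle\xi,\hat x_i\rangle-h^2/2}\big]\ge\exp\Big(-h\,\mathbb E\max_i\langle\xi,\hat x_i\rangle-\frac{h^2}2\Big)\ge1-\frac{C\log n}{\sqrt d}.$$

The prediction at $\xi$ has accuracy $1/K$, which proves (ii). □
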